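\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\grp}{\mathsf{G}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\large\bf Joint Moments over Orthogonal and Symplectic Groups,\\
Wishart Matrices \& Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gunes obtained the asymptotics of two kinds of joint moments of characteristic
polynomials of symplectic and orthogonal random matrices, and related the leading
coefficient of the first to a Painlev\'e equation. We give short proofs of both
theorems, taking as known the Keating--Snaith asymptotics of the moments without
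derivatives. The limiting random variable comes from a positive martingale built
from Wishart matrices. The Painlev\'e equation and the second theorem each rest on
one integration by parts. No Riemann--Hilbert analysis, correlation kernel or
asymptotic formula for orthogonal polynomials is used. The proofs hold for
$s>-\frac32$ over $Sp(2N)$ and $s>-\frac12$ over $SO(2N)$, where $s$ is the total
power of the characteristic polynomial, and for every non-negative power of the
derivative for which the moment is finite.
\end{abstract}

\tableofcontents

\section{Motivation}

Take $U$ Haar-distributed in $\grp=Sp(2N)$ or $\grp=SO(2N)$, write its eigenvalues
as $e^{\pm i\theta_j}$ with $\theta_1,\dots,\theta_N\in[0,\pi]$, and put
\[
\psi_U(\theta)=\det(1-e^{-i\theta}U),\qquad
\mathcal Z_U(\theta)=e^{\frac{iN}2(\theta+\pi)-\frac i2\sum_k\theta_k}
\prod_{j=1}^N\bigl(1-e^{-i(\theta-\theta_j)}\bigr).
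\]
The two main theorems of Gunes \cite{Gunes} describe the growth in $N$ of
\begin{align*}
\mathfrak L_N^{\grp}(s,h)&=\E\Bigl[|\psi_U(0)|^{s-h}\,|\psi_U''(0)|^h\Bigr],\\
\mathfrak R_N^{\grp}(s,h)&=\E\Bigl[|\mathcal Z_U(0)|^{2s}\,
|\mathcal Z_U'(0)/\mathcal Z_U(0)|^h\Bigr].
\end{align*}
Our aim is to prove both by elementary means.

\subsection{Random Matrix Theory \& L-functions}

According to Katz and Sarnak \cite{KatzSarnak}, the low zeros in a family of
L-functions should behave like the eigenangles in a classical compact group. Keating
and Snaith \cite{KS} used this to predict moments of central values from those of
$\psi_U(0)$. Set $\epsilon=\frac12$ for $Sp(2N)$ and $\epsilon=-\frac12$ for
$SO(2N)$. Their formula, a consequence of Selberg's integral, states that for
$s>-1-\epsilon$,
\begin{equation}\label{eq:KS}
\E\bigl[\psi_U(0)^s\bigr]\sim c_{\grp}(s)\,N^{s(s+2\epsilon)/2},
\end{equation}
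where, in terms of the Barnes function $G$,
\[
c_{Sp}(s)=2^{s^2/2}\sqrt{\frac{G(1+s)^2\,\Gamma(1+s)}{G(1+2s)\,\Gamma(1+2s)}},\qquad
c_{SO}(s)=2^{s^2/2}\sqrt{\frac{G(1+s)^2\,\Gamma(1+2s)}{G(1+2s)\,\Gamma(1+s)}}.
\]
The singularities of $c_{Sp}$ at $s=-\frac12$ and $s=-1$ are removable. In the same
spirit, the asymptotics of $\mathfrak L_N^{Sp}$ lead in \cite{Gunes} to a conjecture
on joint moments of quadratic Dirichlet L-functions and their second derivatives.

We know of three treatments of $\mathfrak L_N^{\grp}$ for real exponents. In
\cite{Gunes}, the convergence of a Laplace transform and its differential equation
are imported from a Riemann--Hilbert analysis (see \cite{CCF}), and moments are
bounded through the Jacobi correlation kernel. The same paper treats
$\mathfrak R_N^{\grp}$ by Bessel asymptotics for Jacobi polynomials. Assiotis, Gunes,
Keating and Wei \cite{AGKW} handle derivatives of all orders, using computations with
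symmetric functions. They identify the limit through the Bessel point process, after
which the Painlev\'e equation follows from \cite{ABGS}. Both papers restrict the
exponents. Assiotis, Bothner, Keating, Simm and Wei \cite{ABKSW} recently removed the
restrictions for $\mathfrak L_N^{\grp}$ by a refined Riemann--Hilbert analysis.

\subsection{Main Results}

\begin{thm}\label{thm:L}
There are non-negative, non-constant random variables $M(a)$, $a>-1$, such that for
either group, for $s>-1-\epsilon$ and for real $h<s+\epsilon+1$,
\[
\lim_{N\to\infty}\frac{\mathfrak L_N^{\grp}(s,h)}{N^{s(s+2\epsilon)/2+2h}}
=c_{\grp}(s)\,\E\Bigl[\bigl(1+\tfrac12M(s+\epsilon)\bigr)^h\Bigr].
\]
For every $a>-1$, the function $\tau(t)=t\frac{d}{dt}\log\E[e^{-tM(a)}]$ satisfies
the $\sigma$-Painlev\'e III equation
\begin{equation}\label{eq:PIII}
(t\tau'')^2+4(\tau')^2(t\tau'-\tau)-(a\tau'+1)^2=0,\qquad t>0.
\end{equation}
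It extends continuously by $\tau(0)=0$, and $\tau'(0)=-1/a$ if $a>0$.
\end{thm}

\begin{thm}\label{thm:R}
For either group, for $s>-1-\epsilon$ and for $0\le h<2(s+\epsilon+1)$,
\[
\lim_{N\to\infty}\frac{\mathfrak R_N^{\grp}(s,h)}{N^{s(s+2\epsilon)/2+h}\log^hN}
=\frac{c_{\grp}(s)}{\pi^h}.
\]
\end{thm}

\begin{rmk}
These statements contain Theorems 1.1 and 1.5 of \cite{Gunes}, which have smaller
ranges of $s$ and $h$. The range in Theorem \ref{thm:L} was first reached in
\cite{ABKSW}. By Theorem \ref{thm:M} below, $M(a)$ has the law of the variable called
$M(a,b)$ in \cite{Gunes}. Its description by the Bessel process is not needed, and we
do not reprove it.

We have corrected three misprints in \cite{Gunes}, in agreement with \cite{AGKW}. The
exponent $s-h$ in $\mathfrak L_N^{\grp}$ is printed there as $2s-h$, although the
proof uses $s-h$. The Gamma factor in the denominator of $c_{\grp}$ is printed outside
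the square root. Finally, $\tau'(0)$ is printed as $-1/(4a)$.
\end{rmk}

As in \cite{Gunes}, both theorems are reduced to statements about the following
measure. We write $\Delta(x)=\prod_{i<j}(x_j-x_i)$.

\begin{defn}
For $a,b>-1$, the Jacobi ensemble $\mu_N^{(a,b)}$ is the law on $(0,1)^N$ with density
proportional to $\Delta(x)^2\prod_jx_j^a(1-x_j)^b$. Its expectation is denoted by
$\E_N^{(a,b)}$.
\end{defn}

In Section \ref{sec:L} we realize $\mu_N^{(a,b)}$ by two independent Wishart matrices
$A$ and $B$. The statistic we need becomes $\tr(A^{-1}B)$, and the law of large
numbers removes $B$. This leaves $\tr A^{-1}$, which is a martingale in $N$ up to an
affine change, and whose Laplace transform satisfies an exact differential equation.
In Section \ref{sec:R} we show that a smoothed counting function of the points has
bounded fluctuations, and integrate this bound.

Besides \eqref{eq:KS} and basic probability, we use two classical facts: Weyl's
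integration formula, for the two groups and for Hermitian matrices \cite{Forrester},
and Heine's formula \cite[\S2.2]{Szego}. Each is stated where it is applied.

For $p>0$, we call a sequence $Z_N$ \emph{bounded in $L^p$} if
$\sup_N\E|Z_N|^p<\infty$. By H\"older's inequality, boundedness in $L^p$ for all
$p<p_0$ survives multiplication by a sequence that is bounded in every $L^q$,
$q<\infty$.

\section{Proof of Theorem \ref{thm:L}}\label{sec:L}

Weyl's formula says that the points $x_j=\sin^2(\theta_j/2)$ have law
$\mu_N^{(\epsilon,\epsilon)}$. From
$\psi_U(\theta)=e^{-iN\theta}\prod_j(2\cos\theta-2\cos\theta_j)$ we get
\[
\psi_U(0)=\prod_j4x_j,\qquad
\frac{\psi_U''(0)}{\psi_U(0)}=-N^2-\sum_j\frac1{2x_j}.
\]
Weighting by $\psi_U(0)^s$ adds $s$ to the first Jacobi parameter. Hence
\begin{equation}\label{eq:redL}
\frac{\mathfrak L_N^{\grp}(s,h)}{\E[\psi_U(0)^s]}
=N^{2h}\,\E_N^{(s+\epsilon,\epsilon)}\Bigl[\bigl(1+\tfrac12M_N\bigr)^h\Bigr],
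\qquad M_N=\frac1{N^2}\sum_{j=1}^N\frac1{x_j}.
\end{equation}
The asymptotics will therefore follow from the next result.

\begin{thm}\label{thm:M}
Let $a,b>-1$. Under $\mu_N^{(a,b)}$, the sequence $M_N$ is bounded in $L^p$ for
$0<p<a+1$, and converges in distribution to a limit $M(a)$ that does not depend
on $b$.
\end{thm}

Let $\mathcal W_N(a)$ be the Wishart law on positive definite $N\times N$ Hermitian
matrices, with density proportional to $(\det A)^ae^{-\tr A}$. It is invariant under
unitary conjugation. Let $\mathrm{Gamma}(k)$ be the law on $(0,\infty)$ with density
proportional to $x^{k-1}e^{-x}$, so that $\mathcal W_1(a)=\mathrm{Gamma}(a+1)$. We
begin with a classical way of adding a row and a column (compare
\cite[Remark 1.3]{Assiotis}).

\begin{prop}\label{prop:border}
Let $a>-1$ and $N\ge2$. Let $A'\sim\mathcal W_{N-1}(a)$, $d\sim\mathrm{Gamma}(N+a)$
and a standard complex Gaussian vector $\zeta\in\mathbb C^{N-1}$ be independent. Then
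\[
A=\begin{pmatrix}A'+\zeta\zeta^*&\sqrt d\,\zeta\\ \sqrt d\,\zeta^*&d\end{pmatrix}
\sim\mathcal W_N(a),\qquad
A^{-1}=\begin{pmatrix}A'^{-1}&\ast\\ \ast&(1+\zeta^*A'^{-1}\zeta)/d\end{pmatrix}.
\]
\end{prop}

\begin{proof}
The matrix $A'$ is the Schur complement of $d$ in $A$. This gives the formula for
$A^{-1}$, and shows that $(A',\zeta,d)\mapsto A$ is a bijection onto the positive
definite matrices. Its Jacobian is $d^{N-1}$, and
\[
(\det A)^ae^{-\tr A}\,d^{N-1}
=(\det A')^ae^{-\tr A'}\cdot e^{-|\zeta|^2}\cdot d^{N+a-1}e^{-d}.\qedhere
\]
\end{proof}

By unitary invariance, $e^*Ae\sim\mathrm{Gamma}(N+a)$ for every unit vector $e$. By
invariance and induction, every diagonal entry of $A^{-1}$ is distributed as the
reciprocal $\xi$ of a $\mathrm{Gamma}(a+1)$ variable. Note that $\E\xi^p<\infty$ for
$p<a+1$, and that $\E\xi=1/a$ for $a>0$.

Now iterate Proposition \ref{prop:border}, with fresh $\zeta$ and $d$ at each step, to
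obtain matrices $A_N\sim\mathcal W_N(a)$ on one probability space. Put
\[
T_N=\frac1N\tr A_N^{-1}.
\]
The convergence of $T_N$ is known from the ergodic theory of unitarily invariant
measures \cite{Assiotis}; a martingale gives it directly. The idea of bounding a trace
through its diagonal entries comes from the work \cite{AKW} on $U(N)$.

\begin{prop}\label{prop:mart}
Let $a>-1$. Then $T_N$ converges almost surely to a finite limit $M(a)\ge0$, and is
bounded in $L^p$ for $0<p<a+1$. If $a>0$, then $M(a)$ is non-constant and has mean
$1/a$.
\end{prop}

\begin{proof}
Set $K_N=(1+\tr A_N^{-1})/(N+a)$. At step $N$ the trace increases by
$(1+\zeta^*A_{N-1}^{-1}\zeta)/d$. Since $\E[1/d]=1/(N+a-1)$, this increment has mean
$K_{N-1}$ given the past, and so
\[
\E[K_N\mid A_1,\dots,A_{N-1}]=\frac{(N+a-1)K_{N-1}+K_{N-1}}{N+a}=K_{N-1}.
\]
Thus $K_N/K_1$ is a positive martingale. (We divide by $K_1$ because it need not be
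integrable.) Hence $K_N$ has a finite limit $M(a)$ almost surely, and $T_N$ has the
same limit.

Let $0<p<a+1$. If $p\ge1$, then $\|T_N\|_p\le\|\xi\|_p$, because $T_N$ is an average
of variables distributed as $\xi$. If $p<1$, then Jensen's inequality gives
$\E K_N^p\le\E K_1^p<\infty$, and $T_N\le(1+|a|)K_N$.

If $a>0$ we may take $p>1$, so $K_N\to M(a)$ in $L^1$. Therefore
$\E[M(a)\mid A_1]=K_1=(1+A_1^{-1})/(a+1)$, which is non-constant and has mean $1/a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:M}]
Let $A=A_N$, and let $B\sim\mathcal W_N(b)$ be independent of $A$. We first recall the
standard matrix model of the Jacobi ensemble \cite[Chapter 3]{Forrester}. For positive
definite $C$, the map $Y\mapsto CYC$ on Hermitian matrices has Jacobian
$(\det C)^{2N}$. So $A$ and $Y=A^{-1/2}BA^{-1/2}$ have joint density proportional to
\[
(\det Y)^b(\det A)^{a+b+N}e^{-\tr A(1+Y)}.
\]
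Integrating out $A$ by the same rule shows that $Y$ has density proportional to
$(\det Y)^b\det(1+Y)^{-a-b-2N}$. By Weyl's formula, passing to the eigenvalues $y_j$
multiplies an invariant density by $\Delta(y)^2$. Substituting $x_j=1/(1+y_j)$ then
gives exactly $\mu_N^{(a,b)}$. As $\sum_j1/x_j=N+\tr(A^{-1}B)$, we may take
\[
M_N=\frac1N+T_NW_N,\qquad W_N=\frac{\tr(A^{-1}B)}{N\tr A^{-1}}.
\]

Condition on $A$, and compute the traces in an orthonormal eigenbasis $(e_j)$ of $A$.
Then $W_N$ is a fixed convex combination of the variables $e_j^*Be_j/N$. Each is
distributed as $\gamma_N/N$ with $\gamma_N\sim\mathrm{Gamma}(N+b)$. By convexity, for
every even integer $q\ge2$,
\[
\E(W_N-1)^q\le\E(\gamma_N/N-1)^q\longrightarrow0,
\]
where the limit holds because each integer moment of $\gamma_N/N$ tends to $1$. So
$W_N\to1$ in every $L^q$, and both claims follow from Proposition \ref{prop:mart}.
\end{proof}

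We turn to the differential equation. The next proposition is equivalent to Theorem 3
of Chen and Its \cite{ChenIts}, stated there for $a>0$. The identities in our proof
are counterparts of theirs. They obtain the sum and product identities from ladder
operators and their compatibility conditions, which we replace by a direct
computation.

\begin{prop}\label{prop:ode}
Let $a>-1$, $N\ge1$ and $H(u)=u\frac d{du}\log\E[\exp(-u\tr A_N^{-1})]$. For $u>0$,
\begin{equation}\label{eq:finite}
(aH'+N)^2-(uH'')^2=4(uH'-H)\,H'(H'-1).
\end{equation}
\end{prop}

\begin{proof}
For $u,v>0$ consider the weight $w(y)=y^{-a-2N}e^{-u/y-vy}$ on $(0,\infty)$. It decays
faster than any power at both ends, which justifies the differentiations and the
integration by parts below. Let $P$ and $Q$ be its monic orthogonal polynomials of
degrees $N$ and $N-1$. Write $\av f=\int fw\big/\int Q^2w$, so that $\av{Q^2}=1$, and
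set
\[
\beta=\av{P^2},\qquad\rho=\av{PQ/y},\qquad I=\av{P^2/y},\qquad J=\beta\av{Q^2/y}.
\]
We show that, at $v=1$, equation \eqref{eq:finite} is the identity
$(I+J)^2-(J-I)^2=4IJ$.

\medskip\noindent\textbf{Step 1: the difference.}
By Weyl's formula, the eigenvalues $y_j$ of $uA_N^{-1}$ have density proportional to
$\Delta(y)^2\prod_jy_j^{-a-2N}e^{-u/y_j}$. Weighting by $e^{-v\sum y_j}$ gives the law
proportional to $\Delta(y)^2\prod_jw(y_j)$, under which $\sum_jy_j$ therefore has mean
$-H(uv)/v$. Heine's formula states that $P(y)$ is the mean of $\prod_j(y-y_j)$ under
this law. Thus
\[
P(y)=y^N+\frac{H(uv)}v\,y^{N-1}+\cdots.
\]
Differentiate $\int PQw=0$ in $v$ and in $u$. By orthogonality,
\[
\partial_v\frac{H(uv)}v=\av{yPQ}=\beta,\qquad
\partial_u\frac{H(uv)}v=\av{PQ/y}=\rho.
\]
From now on let $v=1$. Differentiating $\beta=\int P^2w\big/\int Q^2w$ in $u$ gives
$\beta'=J-I$, again by orthogonality. Hence
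\begin{equation}\label{eq:diff}
\beta=uH'-H,\qquad\rho=H',\qquad J-I=uH''.
\end{equation}

\noindent\textbf{Step 2: the product.}
The polynomial $(P-P(0))/y$ is monic of degree $N-1$, and $(Q-Q(0))/y$ has degree less
than $N-1$. Pairing each of them with $P$ and with $Q$ gives
\begin{equation}\label{eq:four}
\begin{aligned}
P(0)\av{P/y}&=I,&\qquad P(0)\av{Q/y}&=\rho-1,\\
Q(0)\av{P/y}&=\rho,&Q(0)\av{Q/y}&=J/\beta.
\end{aligned}
\end{equation}
Multiplying along the two diagonals, we find
\begin{equation}\label{eq:prod}
IJ=\beta\rho(\rho-1).
\end{equation}

\noindent\textbf{Step 3: the sum.}
Let $R=\av{Q/y}P-\av{P/y}Q$ and $S=Q(0)P-P(0)Q$. By \eqref{eq:four},
\[
f:=RS=(J/\beta)P^2-(2\rho-1)PQ+IQ^2.
\]
Since $\av{P'Q}=N$ and $\av{PQ}=\av{PP'}=\av{PQ'}=\av{QQ'}=0$, we have
\[
\av f=I+J,\qquad\av{f'}=-(2\rho-1)N.
\]
Next, $\av{Ry^k}=0$ for $-1\le k\le N-2$, and $\av{Ry^{N-1}}=-\av{P/y}$. The polynomial
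$S$ is a combination of $y,\dots,y^N$ in which $y^N$ has coefficient $Q(0)$. Therefore
\[
\av{f/y}=-\rho,\qquad\av{f/y^2}=0.
\]
Integration by parts gives $\av{f'}=\av f+(a+2N)\av{f/y}-u\av{f/y^2}$, that is,
\begin{equation}\label{eq:sum}
I+J=a\rho+N.
\end{equation}
Together, \eqref{eq:diff}, \eqref{eq:prod} and \eqref{eq:sum} prove \eqref{eq:finite}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:L}]
Apply Theorem \ref{thm:M} with $(a,b)=(s+\epsilon,\epsilon)$ and
$\max(h,0)<p<a+1$. The variables $(1+M_N/2)^h$ are uniformly integrable and converge in
distribution, so their means converge. With \eqref{eq:redL} and \eqref{eq:KS} this
proves the asymptotic formula.

Now let $a>-1$ be arbitrary and write $M=M(a)$. We obtain \eqref{eq:PIII} as a limit of
\eqref{eq:finite} (compare \cite[Section 3]{ABGS}). The function
$\tau_N(t)=H(t/N)=t\frac d{dt}\log\E[e^{-tT_N}]$ satisfies
\[
(a\tau_N'+1)^2-(t\tau_N'')^2=4(t\tau_N'-\tau_N)\,\tau_N'\,(\tau_N'-1/N).
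\]
For $t>0$ and $k\ge0$, the function $x^ke^{-tx}$ is bounded and continuous on
$[0,\infty)$. So $\E[e^{-tT_N}]$ and all its derivatives converge pointwise to
$\E[e^{-tM}]>0$ and its derivatives. Letting $N\to\infty$ gives \eqref{eq:PIII}.

For the boundary conditions, write $\tau(t)=-\E[tMe^{-tM}]/\E[e^{-tM}]$. As
$t\downarrow0$, this tends to $0$ by bounded convergence, and if $a>0$ then
$\tau(t)/t\to-\E M=-1/a$. Finally, if $M$ were a constant $c\ge0$, then $\tau=-ct$,
and \eqref{eq:PIII} would force $ac=1$. This requires $a>0$, a case excluded by
Proposition \ref{prop:mart}.
\end{proof}

\section{Proof of Theorem \ref{thm:R}}\label{sec:R}

We have $|\mathcal Z_U(0)|^2=\psi_U(0)$ and
$\mathcal Z_U'(0)/\mathcal Z_U(0)=-\frac12\sum_j\cot(\theta_j/2)$. So, as in
\eqref{eq:redL},
\begin{equation}\label{eq:redR}
\frac{\mathfrak R_N^{\grp}(s,h)}{\E[\psi_U(0)^s]}
=\E_N^{(s+\epsilon,\epsilon)}\bigl[(S_N/2)^h\bigr],
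\qquad S_N=\sum_{j=1}^N\sqrt{\frac{1-x_j}{x_j}}.
\end{equation}
We prove a law of large numbers for $S_N$, with an error term.

\begin{thm}\label{thm:S}
Let $a,b>-1$. Under $\mu_N^{(a,b)}$, the sequence $S_N/N-\frac2\pi\log N$ is bounded in
$L^p$ for $0<p<2a+2$.
\end{thm}

For $z>0$, define a smoothed count of the points below $z$, and its predicted value:
\[
X(z)=\sum_{j=1}^N\frac z{x_j+z},\qquad m(z)=N\sqrt{\frac z{1+z}}.
\]
We compare them by integration by parts in the Jacobi density, a method that goes back
to Aomoto \cite{Aomoto}. The use of the resulting loop equation to bound high moments
of a Stieltjes transform follows Bourgade, Mody and Pain \cite{BMP}. Here the argument
is short because $X(z)$ is positive.

\begin{prop}\label{prop:loop}
Let $a,b>-1$ and let $k\ge1$ be an integer. Then $\E_N^{(a,b)}[(X(z)-m(z))^{2k}]$ is
bounded uniformly in $N\ge1$ and $z\ge N^{-2}$.
\end{prop}

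\begin{proof}
Put $\sigma=z/(1+z)$, $r_j=z/(x_j+z)$ and
\[
g(x)=\frac{\sigma x(1-x)}{x+z}=z-\sigma x-\frac{z^2}{x+z}.
\]
Then
\[
\frac{g(x_i)-g(x_j)}{x_i-x_j}=r_ir_j-\sigma,\qquad
g(x_j)\Bigl(\frac a{x_j}-\frac b{1-x_j}\Bigr)=(a+b\sigma)r_j-(a+b)\sigma,
\]
where the first quotient means $g'(x_j)$ if $i=j$. Let $\phi$ be the density of
$\mu_N^{(a,b)}$. Summing the first identity over all $i,j$ and the second over $j$
gives
\[
\frac1\phi\sum_j\partial_j\bigl(g(x_j)\phi\bigr)=X^2-m^2+\eta,\qquad
\eta=(a+b\sigma)X-(a+b)\sqrt\sigma\,m.
\]
Let $F$ be a polynomial. Since $g(x_j)\phi$ vanishes at $x_j=0$ and $x_j=1$,
integration by parts yields
\begin{equation}\label{eq:loop}
\E\bigl[F(X)(X^2-m^2+\eta)\bigr]
=\E\Bigl[F'(X)\sum_j\frac{g(x_j)}{x_j+z}\,r_j\Bigr].
\end{equation}
The last sum lies in $[0,X]$, because $\sigma x\le(x+z)^2$. Also
$|\eta|\le(|a|+|b|)(X+m)$.

Let $D=X-m$ and take $F(X)=D^{2k-1}$ in \eqref{eq:loop}. We obtain
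\[
\E\bigl[D^{2k}(X+m)\bigr]
\le\E\Bigl[\bigl\{(|a|+|b|)|D|^{2k-1}+(2k-1)D^{2k-2}\bigr\}(X+m)\Bigr].
\]
The expression in braces is at most $\frac12(D^{2k}+C)$ for some $C=C(a,b,k)$. All the
expectations are finite, since $0<X<N$. It follows that
\[
m\,\E D^{2k}\le\E\bigl[D^{2k}(X+m)\bigr]\le C\,\E[X+m]\le C\bigl(2m+\|D\|_{2k}\bigr).
\]
For $z\ge N^{-2}$ we have $m\ge\frac12$. Hence
$\|D\|_{2k}^{2k}\le2C(1+\|D\|_{2k})$, which bounds $\|D\|_{2k}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:S}]
Let $\delta=N^{-2}$ and $\widetilde S_N=\sum_j(x_j+\delta)^{-1/2}$. Compare both $S_N$
and $\widetilde S_N$ with $\sum_jx_j^{-1/2}$, using
$|\sqrt u-\sqrt v|\le\sqrt{|u-v|}$. By the Cauchy--Schwarz inequality,
\[
\frac{|S_N-\widetilde S_N|}N\le1+\frac1N\sum_j\sqrt{\frac1{x_j}\cdot\frac\delta{x_j+\delta}}
\le1+\sqrt{M_NX(\delta)}.
\]
Since $m(\delta)\le1$, Proposition \ref{prop:loop} shows that $X(\delta)$ is bounded
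in every $L^q$. By Theorem \ref{thm:M}, the right side is then bounded in $L^p$ for
$0<p<2a+2$. It remains to treat $\widetilde S_N$.

For $x\ge0$ we have
\[
\frac1{\sqrt{x+\delta}}=\frac1\pi\int_\delta^\infty\frac{dz}{(x+z)\sqrt{z-\delta}}.
\]
Taking $x=0$ shows that $\nu(dz)=dz/(\pi Nz\sqrt{z-\delta})$ is a probability measure
on $(\delta,\infty)$. Summing over $x=x_j$ shows that $\widetilde S_N/N=\int X\,d\nu$.
By Jensen's inequality and Proposition \ref{prop:loop}, $\int(X-m)\,d\nu$ is bounded in
every $L^q$. Lastly, for $N\ge2$,
\[
\int m\,d\nu=\frac1\pi\int_\delta^\infty\frac{dz}{\sqrt{z(z-\delta)(1+z)}}
=\frac1\pi\log\frac1\delta+O(1)=\frac2\pi\log N+O(1).
\]
Indeed, the ranges $(\delta,2\delta)$ and $(1,\infty)$ contribute $O(1)$, and between
them the integrand is $z^{-1}+O(1+\delta z^{-2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:R}]
Apply Theorem \ref{thm:S} with $(a,b)=(s+\epsilon,\epsilon)$ and $h<p<2a+2$. The
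sequence $S_N/(2N\log N)$, $N\ge2$, tends to $1/\pi$ in probability and is bounded in
$L^p$. Its $h$-th moment therefore tends to $\pi^{-h}$, and \eqref{eq:redR} and
\eqref{eq:KS} complete the proof.
\end{proof}

\end{document}
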